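# How many slices does inverse regression need for polynomial models with normal predictors?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SIRI procedure of Jiang and Liu (2014) screens $p$ predictors for interactions of any order in time linear in $p$, provided that their means or variances differ across given slices of the response. We determine the cost of replacing this proviso by a condition that does not mention slices. Let the response be a polynomial of degree $k$ in normal predictors and normal noise, and suppose that the first two moments of a predictor given the unsliced response vary by a fixed amount. Then $\exp(\Theta(k^{2/3}))$ slices are sufficient in every dimension, and necessary in the worst case, to retain this signal. For a fixed signal level and bounded covariance eigenvalues, the screening step of SIRI therefore succeeds from $n$ observations when $k\le c(\log n)^{3/2}$ and $\log p\le cn$. When $p\ge k\ge C(\log n)^{3/2}$, no procedure that keeps $o(p)$ predictors has such a guarantee, whatever its running time. The hard examples have very low noise, and can be taken to be multilinear interaction models when $p$ is large enough.

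## 1. Introduction

Interactions are expensive to find by forward regression, since $p$ predictors generate on the order of $p^k$ terms of degree $k$. Inverse regression, introduced by Li (1991), avoids this enumeration by studying the predictors given the response. Jiang and Liu (2014) used it to build a selection procedure, SIRI, whose cost is linear in $p$ regardless of the order of the interactions. The order must still be paid for somewhere. For polynomial models with normal predictors, we find its price in slices and in observations.

### 1.1. Screening by sliced inverse regression

Given independent observations $(\mathbf x_i,y_i)$, $i\le n$, divide the range of the response into $H$ intervals containing $n_1,\dots,n_H$ observations. The screening step of SIRI, called SIS\*, ranks the predictors by

$$
\widehat D_j^*=\log\hat\sigma_j^2-\sum_{h=1}^H\frac{n_h}{n}\log\big[\hat\sigma_j^{(h)}\big]^2 .
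$$

Here $\hat\sigma_j^2$ and $[\hat\sigma_j^{(h)}]^2$ are the sample variances of $X_j$ overall and in slice $h$, with divisors $n$ and $n_h$.

Theorem 3 of Jiang and Liu (2014) gives conditions under which SIS\* retains the *individually detectable* predictors, whose means or variances differ sufficiently across slices. Detectability thus depends on the slicing scheme, which they choose by an ad hoc rule. A condition on $\mathbb E(X_j\mid Y)$ and $\mathbb E(X_j^2\mid Y)$ would depend on the model alone. One example is a lower bound on the profile-$R^2$ of a standardized predictor,

$$
R_j^2=\operatorname{Var}\{\mathbb E(X_j\mid Y)\}.
$$

### 1.2. Introducing the slicing problem

Let $J$ be a function of $X_2,\dots,X_p$ that is uniform on $\{1,\dots,N\}$, let $X_1\sim N(0,1)$ be independent of it, and put

$$
Y=J+bX_1. \tag{1.1}
$$

For small $b>0$, the response forms $N$ narrow clusters. Its position within a cluster reveals $X_1$, so $R_1^2$ is close to 1. However, $H$ slices cut at most $H-1$ clusters, and almost all of the signal is lost when $H\ll N$. No fixed number of slices works for all link functions.

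How many such clusters can a polynomial of degree $k$ produce, if it may use arbitrarily many variables? The following heuristic suggests the answer. As a normal vector is rotated toward an independent copy, it leaves any set of probability $1/N$ within an angle of order $(\log N)^{-1/2}$. Along so short an arc, the polynomial has effective degree $k/\sqrt{\log N}$. To stay flat within a cluster and then move far away, its slope must change by a power of $N$, which takes effective degree of order $\log N$. Hence $(\log N)^{3/2}\lesssim k$.

We prove that this exponent is correct for normal predictors and noise, at any fixed signal level. It governs both the number of slices (Theorems 1 and 2) and the sample size needed by any screening method (Theorems 3 and 4).

### 1.3. Related work

Hsing and Carroll (1992) and Zhu and Ng (1995) controlled the error from slicing by assuming regularity of the inverse regression curve. Lin, Zhao and Liu (2018) introduced a sliced stability condition for the same purpose. Huang, Tian and Lin (2023) verified a weak form of it for continuous curves, with a number of slices that depends on the curve. Their Remark 2 also reports an earlier example that needs a number of slices exponential in the structural dimension. Our upper bound assumes nothing about the curve and depends only on the degree of the link.

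For polynomial links, Chen and Meka (2020) and Damian, Lee and Bruna (2025) recover the index space with sample sizes essentially linear in $p$. Their bounds contain constants that depend on the degree and the number of indices, or on the link itself.

The closest dimension-free result known to us is due to Kosov (2025), building on Carbery and Wright (2001). It bounds the $L^1$ modulus of continuity of the density of a standardized polynomial by $Ckt^{1/k}$. This is informative at resolutions $t<(Ck)^{-k}$, which correspond to grids of $\exp(\Theta(k\log k))$ cells. By working on the quantile scale, we replace $k\log k$ with $k^{2/3}$ and show that no further reduction is possible.

Several of our tools are borrowed. Kane (2011) studied Gaussian polynomials by restricting them to random circles. Lemma 1 below is an estimate of Remez type, proved with the classical weak-type argument for conjugate functions. Our step polynomial combines the Chebyshev construction of Nisan and Szegedy (1994) with the amplification used by Buhrman et al. (2007). Our random cells resemble the random polytopes of Nazarov (2003).

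Section 2 defines the signal and constructs the hard models. Section 3 states the theorems, and Section 4 discusses their scope. All proofs are in the Appendix.

## 2. Polynomial models and their inverse signal

### 2.1. Signal before and after slicing

**Condition 1.** The predictors satisfy $\mathbf X\sim N_p(0,\Sigma)$ with $\Sigma_{jj}=1$, and $\varepsilon\sim N(0,1)$ is independent of $\mathbf X$. The response $Y=f(\mathbf X,\varepsilon)$ is nonconstant, and $f$ is a polynomial of total degree at most $k$.

The condition does not restrict the coefficients or the number of relevant predictors. It covers Scenarios 2.1–2.5 of Jiang and Liu (2014). A polynomial is *multilinear* if it has degree at most one in each variable. Multilinear polynomials of degree $k$ are the usual $k$-way interaction models.

Put $\phi_1(x)=x$ and $\phi_2(x)=(x^2-1)/\sqrt2$. A slicing scheme $S$ is a partition of the line into intervals $S_1,\dots,S_H$, and $S(Y)$ is the index of the interval containing $Y$.

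**Definition 1 (Inverse signal).** The unsliced and sliced signals of $X_j$ are

$$
\Lambda_j=\sum_{t=1}^2\operatorname{Var}\big[\mathbb E\{\phi_t(X_j)\mid Y\}\big],\qquad
\Lambda_j(S)=\sum_{t=1}^2\operatorname{Var}\big[\mathbb E\{\phi_t(X_j)\mid S(Y)\}\big].
$$

We have $R_j^2\le\Lambda_j\le2$ and $\Lambda_j(S)\le\Lambda_j$. The population version of $\widehat D_j^*$ is

$$
D_j^*(S)=-\mathbb E\log\operatorname{Var}\{X_j\mid S(Y)\},
$$

and it vanishes exactly when $\Lambda_j(S)$ does.

### 2.2. A polynomial model with many clusters

We now imitate (1.1) by a polynomial, with $\Sigma=I_p$. Fix $\eta\in(0,1)$ and define the constants

$$
\alpha=(\eta/200)^2,\quad L=\log(1/\alpha),\quad a=\alpha/L,\quad B=\log(L/\alpha),\quad K=\lceil L/\alpha\rceil .
$$

For a large integer $q$, let

$$
N=\lceil Le^q\rceil,\qquad b=N^{-2K-2},\qquad \sigma=b/N,\qquad \delta=\sigma/N^3 .
$$

Lemma 2 in the Appendix provides a polynomial $s$ of degree $O_\eta(q^{3/2})$ such that

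$$
0\le s\le\delta\ \text{ on }[0,q],\qquad 1-\delta\le s\le1\ \text{ on }[q+a,q+B]. \tag{2.1}
$$

Given $2\times q$ matrices $V_1,\dots,V_N$, define polynomials of degree at most 8 on $\mathbb R^q$ by

$$
U_i(z)=(4-6\rho+4\rho^2-\rho^3)\,\frac{\|V_iz\|^2}{2q},\qquad \rho=\frac{\|z\|^2}{q}.
$$

The cubic factor approximates $1/\rho$, and $s(U_i)$ approximates the indicator of the cell $\{U_i>q\}$. Take $q=\lfloor c_\eta k^{2/3}\rfloor$, where $c_\eta\le1/2$ is small enough that $s(U_i)$ has degree at most $k-1$.

The cells are carried by the first $r$ predictors, in one of two ways.

- *Sparse version.* Let $r=q$, $Z=(X_1,\dots,X_q)$ and $g_i=s(U_i(Z))$.
- *Multilinear version.* Let $M=k^{11k}$ and $r=qM$. Split the first $r$ predictors into $q$ blocks of size $M$, and let $Z$ consist of the block sums divided by $\sqrt M$. Let $g_i$ be the $L^2$ projection of $s(U_i(Z))$ onto the multilinear polynomials in $X_1,\dots,X_r$.

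For $j>r$, the model is

$$
Y=\sum_{i=1}^N g_i(\mathbf X)\,(\gamma_i+bX_j)+\sigma\varepsilon . \tag{2.2}
$$

The *null model* omits the term $bX_j$. Both satisfy Condition 1. Give all the $\gamma_i$ and all the entries of the $V_i$ independent $N(0,1)$ priors. Let $P_j^n$ and $P_0^n$ be the resulting mixture laws of $n$ observations under (2.2) and under the null model.

**Proposition 1.** *For $k\ge k_0(\eta)$, the following statements hold in both versions.*

*(a) There is a set $\mathcal G$ of values of $(V,\gamma)$, of prior probability at least $1/2$, on which model (2.2) has $R_j^2\ge1-\eta$.*

*(b) For every $n\ge1$, the total variation distance between $P_j^n$ and $P_0^n$ is at most $n^2e^{-q/20}$.*

Part (b) holds because the effect of $X_j$ cannot be separated from the unknown levels $\gamma_i$ until two observations fall in the same cell.

## 3. Theoretical results

### 3.1. The number of slices

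**Theorem 1.** *There is an absolute constant $C$ with the following property. Under Condition 1, if $S$ consists of $H\ge2$ slices of equal probability, then for every $j$,*

$$
\Lambda_j-\Lambda_j(S)\le C\left\{\frac{k}{(\log H)^{3/2}}\right\}^{1/2}.
$$

Thus $\exp(O(k^{2/3}))$ slices make the loss smaller than any fixed amount, in every dimension. The proof applies equally to any linear combination of the predictors with unit variance, so it also bounds the slicing error of the SIR matrix. The next theorem shows that even the best choice of cut points cannot improve the exponent.

**Theorem 2.** *For every $\eta\in(0,1)$ there are $c>0$ and $k_0$ such that the following holds for $k\ge k_0$. There is a model $Y=f(\mathbf X)+\sigma\varepsilon$ satisfying Condition 1, with $\Sigma=I_p$ and $p\le k^{2/3}$, in which some predictor has*

$$
R_j^2\ge1-\eta\qquad\text{and}\qquad \Lambda_j(S)\le\exp(-ck^{2/3})
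$$

*for every scheme $S$ with at most $\exp(ck^{2/3})$ slices. If these slices have equal probability, then also $D_j^*(S)\le\exp(-ck^{2/3})$. The same conclusions hold with $f$ multilinear and $p\le k^{12k}$.*

### 3.2. Sure screening property of SIS\*

Let sample slice $h$ contain the observations whose responses have ranks $\lfloor(h-1)n/H\rfloor+1,\dots,\lfloor hn/H\rfloor$.

**Condition 2.** The largest eigenvalue of $\Sigma$ is at most $\tau$.

**Theorem 3.** *For every $\lambda\in(0,1)$ there are $\nu,C>0$, depending only on $\lambda$, such that the following holds. Under Conditions 1 and 2, if $H\ge\exp(Ck^{2/3})$ and $n\ge H^{12}$, then*

$$
\Pr\big(\widehat D_j^*\ge\nu\text{ for all }j\text{ with }\Lambda_j\ge\lambda\big)\ge1-C\tau H^3n^{-1/4}
$$

*and*

$$
\Pr\big(\widehat D_j^*<\nu\text{ for all }j\text{ with }X_j\text{ independent of }Y\big)\ge1-p\,e^{CH-n\nu/4}.
$$

The choice $H=\lfloor n^{1/13}\rfloor$ requires no knowledge of $k$. For fixed $\lambda$ and $\tau$, both probabilities then tend to 1 provided that $k\le c(\log n)^{3/2}$ and $\log p\le cn$, for a small $c=c(\lambda)$.

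### 3.3. A lower bound for all procedures

A *selection rule* is any function of the full data, possibly randomized, that returns a set $\widehat{\mathcal A}\subset\{1,\dots,p\}$.

**Theorem 4.** *For every $\eta\in(0,1)$ there are $c>0$ and $k_0$ such that the following holds. Let $p\ge k\ge k_0$ and $n\le\exp(ck^{2/3})$. For every selection rule with $|\widehat{\mathcal A}|\le d$, there is a model $Y=f(\mathbf X)+\sigma\varepsilon$ satisfying Condition 1, with $\Sigma=I_p$, in which some predictor has*

$$
R_j^2\ge1-\eta\qquad\text{and}\qquad\Pr(j\in\widehat{\mathcal A})\le\frac{4d}{p}+\exp(-ck^{2/3}).
$$

*The polynomial $f$ can be chosen to involve at most $k^{2/3}$ predictors. If $p\ge k^{12k}$, it can instead be chosen multilinear.*

Beyond degree $C(\log n)^{3/2}$, every rule therefore does little better than random guessing on some model, although the response nearly determines the missed predictor. This applies to the full stepwise SIRI procedure, to adaptive slicing and to exhaustive search.

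To combine the two bounds, let $\mathcal A$ be the set of predictors on which $f$ depends. Let $n^*(k,p,\lambda)$ be the least $n$ for which some rule achieves

$$
\Pr\big(\{j:\Lambda_j\ge\lambda\}\subset\widehat{\mathcal A}\subset\mathcal A\big)\ge0.9
$$

in every model satisfying Condition 1 with $\Sigma=I_p$.

**Corollary 1.** *For every $\lambda\in(0,1)$ there are $c,C,k_0>0$ such that, for $p\ge k\ge k_0$,*

$$
\exp(ck^{2/3})+c\log p\ \le\ n^*(k,p,\lambda)\ \le\ \exp(Ck^{2/3})+C\log p .
$$

*The upper bound is attained by SIS\*.*

## 4. Concluding remarks

For polynomial models with normal predictors and a fixed signal level, the guarantee for SIS\* can be freed from the slicing scheme up to degree of order $(\log n)^{3/2}$. No other method can extend this range by more than a constant factor.

These are worst-case statements about large degrees. Our hard models have noise level $\exp(-\Theta(k^{2/3}))$, and the constants are too crude to recommend a value of $H$ in practice. We have not determined the sharp dependence on a vanishing $\lambda$. Theorem 3 also says nothing about relevant predictors that become detectable only after conditioning on others. Finally, some restriction on the noise is needed in Theorem 1, since discrete noise could play the role of $J$ in (1.1).

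## Appendix: Proofs

Constants $C$ may change from line to line. We use two published inequalities for a standard normal vector $G$ of any dimension.

First, if $F$ is a polynomial of degree at most $k$ with $\mathbb EF(G)^2\ge1$, then [Carbery and Wright (2001), Theorem 8]

$$
\Pr(|F(G)|\le t)\le Ckt^{1/k},\qquad t>0. \tag{A.1}
$$

In particular, $Y$ has a continuous distribution under Condition 1.

Second, let $G,\widetilde G$ be jointly normal standard vectors with cross-covariance $\varrho I$, where $0\le\varrho<1$. The hypercontractive inequality of Nelson (1973) gives, for every Borel set $E$,

$$
\Pr(G\in E,\ \widetilde G\in E)\le\Pr(G\in E)^{2/(1+\varrho)}. \tag{A.2}
$$

We also use Hölder's inequality in the form

$$
\mathbb E\,g^2\le(\mathbb E|g|)^{2/3}(\mathbb E\,g^4)^{1/3}. \tag{A.3}
$$

### A.1. Proof of Theorem 1 in Section 3.1

**Lemma 1.** *Let $P\not\equiv0$ be a real trigonometric polynomial of degree at most $k$, and let $\Theta$ be uniform on $[0,2\pi]$.*

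*(a) For all $\Delta,x>0$,*

$$
\Pr\Big(\max_{|t|\le\Delta}|P(\Theta+t)|>e^x|P(\Theta)|\Big)\le\frac{12k\Delta}{x}.
$$

*(b) If $0<3k\sqrt\epsilon\le1$, then with probability at least $1-k\sqrt\epsilon$,*

$$
\max_{0\le t\le\epsilon}\left|\frac{P(\Theta+t)}{P(\Theta)}-1\right|\le6k\sqrt\epsilon .
$$

*Proof.* We may assume that the degree is exactly $k\ge1$. Then $P(\theta)=c\,e^{-ik\theta}\prod_{l=1}^{2k}(e^{i\theta}-z_l)$, with all $z_l\neq0$.

(a) Replacing each root inside the unit disc by $1/\bar z_l$, we obtain $|P(\theta)|=|Q(e^{i\theta})|$ for a polynomial $Q$ whose $2k$ roots satisfy $|\zeta_l|\ge1$. Put $r=e^{-\Delta}$, $u(\theta)=\log|P(\theta)|$ and $u_r(\theta)=\log|Q(re^{i\theta})|$. Since

$$
|re^{i\theta}-\zeta_l|^2-r|e^{i\theta}-\zeta_l|^2=(1-r)(|\zeta_l|^2-r)\ge0,
$$

the function $D=u_r+k\Delta-u$ is nonnegative. By Jensen's formula, $u$ and $u_r$ have the same mean, so $\mathbb ED(\Theta)=k\Delta$.

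The function

$$
h(z)=k-\frac{zQ'(z)}{Q(z)}=\frac12\sum_l\frac{\zeta_l+z}{\zeta_l-z}
$$

has positive real part in the disc, and $h(0)=k$. Also $u_r'(\theta)=\operatorname{Im}h(re^{i\theta})$. The Schwarz–Pick inequality $|h'(z)|\le2\operatorname{Re}h(z)/(1-|z|^2)$ shows that $\theta\mapsto\log|h(re^{i\theta})|$ has Lipschitz constant at most $2r/(1-r^2)\le1/\Delta$. Therefore, for $|t|\le\Delta$,

$$
u(\theta+t)-u(\theta)\le D(\theta)+u_r(\theta+t)-u_r(\theta)\le D(\theta)+e\Delta|h(re^{i\theta})| .
$$

For $v>0$, the harmonic function $\operatorname{Re}\{h/(h+v)\}$ is nonnegative, and it is at least $1/2$ where $|h|\ge v$. Its mean on the circle of radius $r$ is $k/(k+v)$. Hence $\Pr(|h(re^{i\Theta})|\ge v)\le2k/v$. The probability in (a) is thus at most

$$
\Pr(D>x/4)+\Pr(e\Delta|h|>3x/4)\le\Big(4+\frac{8e}3\Big)\frac{k\Delta}{x}\le\frac{12k\Delta}x .
$$

(b) Each event $|e^{i\Theta}-z_l|<\sqrt\epsilon$ has probability at most $\sqrt\epsilon/2$. If none occurs, the ratio equals $e^{-ikt}\prod_l(1+w_l)$ with $|w_l|\le\sqrt\epsilon$. It then differs from 1 by at most $e^{3k\sqrt\epsilon}-1\le6k\sqrt\epsilon$. $\square$

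**Proof of Theorem 1.** Put $\ell=\log H$, $\vartheta=k/\ell^{3/2}$ and $\beta=\vartheta^{6/7}$. Since $\Lambda_j\le2$, we may assume that $\vartheta\le1$ and that $H$ exceeds a large absolute constant. Then $k\le\ell^{3/2}$. Because $\vartheta\ge\ell^{-3/2}$, any fixed power of $\ell$ divided by a fixed positive power of $H$ is at most $C\beta$.

Standardize $Y$ to have mean 0 and variance 1. Write $Y=F(G)$ and $X_j=\langle\mathbf u,G\rangle$, where $G$ is standard normal, $\deg F\le k$ and $\|\mathbf u\|=1$. With $G'$ an independent copy of $G$, let

$$
G_\theta=G\cos\theta+G'\sin\theta,\qquad Y_\theta=F(G_\theta).
$$

The derivative $\dot Y_\theta$ is a trigonometric polynomial of degree at most $k$. Almost surely it is not identically zero, since $Y_0\ne Y_{\pi/2}$. The process $(G_\theta)$ is stationary, so the bounds of Lemma 1 hold for $\dot Y$ with $\Theta$ replaced by 0.

Call the $H-2$ slices other than the first and last *inner*. Let $w(y)$ be the length of the slice containing $y$ if that slice is inner, and let $w(y)=0$ otherwise.

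*Step 1: most slices are short relative to the speed.* We claim that

$$
\Pr\big(w(Y_0)>H^{-1/8}|\dot Y_0|\big)\le C\beta. \tag{A.4}
$$

By Chebyshev's inequality, the inner slices have total length at most $2\sqrt H$. By (A.1), each has length at least $(CkH)^{-k}$. The logarithm of the ratio of these two bounds is at most $C\ell^{5/2}$.

Group the inner slices into consecutive blocks of $\lceil\sqrt H\rceil$, allowing the last block to be shorter. Call a slice of length $w$ *regular* if, within its block, the slices before it and the slices after it each have total length at least $H^{1/4}w$.

Scan a block from left to right. Apart from the first slice, each slice that violates the requirement on its left multiplies the accumulated length by more than $1+H^{-1/4}$. There are therefore at most $C\ell^{5/2}H^{1/4}$ such slices in the block. The same count applies from the right. Hence $Y_0$ lies in a regular slice except with probability $C\ell^{5/2}H^{-1/4}$.

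Set $\Delta=\vartheta^{-1/7}\ell^{-1/2}$, so that $\Delta\le\ell^{-2/7}\le1$. Each block has probability at most $2H^{-1/2}$, and $2/(1+\cos\Delta)\ge1+\Delta^2/4$. Summing (A.2) over the blocks shows that $Y_0$ and $Y_\Delta$ lie in the same block with probability at most

$$
(2H^{-1/2})^{\Delta^2/4}\le2\exp(-\vartheta^{-2/7}/8)\le C\beta .
$$

By Lemma 1(a) with $x=\ell/8$, we have $\max_{|t|\le\Delta}|\dot Y_t|\le H^{1/8}|\dot Y_0|$ except with probability $96k\Delta/\ell=96\beta$.

Outside these three exceptional events,

$$
H^{1/4}w(Y_0)\le|Y_\Delta-Y_0|\le H^{1/8}|\dot Y_0|,
$$

which proves (A.4).

*Step 2: oscillations within slices average out.* Call a Borel function $\psi$ *balanced* if $|\psi|\le1$, it vanishes on the two outer slices, and its Lebesgue integral over each inner slice is zero. Its primitive $\Psi(y)=\int_{-\infty}^y\psi$ satisfies $|\Psi|\le w$.

Take $\epsilon=H^{-1/16}$, so that $6k\sqrt\epsilon\le1/2$. Apply Lemma 1(b), and apply (A.4) at times 0 and $\epsilon$. Outside an event of probability $C\beta$, the path $Y_t$ is strictly monotone on $[0,\epsilon]$, and a change of variables gives

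$$
\left|\frac1\epsilon\int_0^\epsilon\psi(Y_t)\,dt\right|
\le\frac{|\Psi(Y_\epsilon)-\Psi(Y_0)|}{\epsilon|\dot Y_0|}+6k\sqrt\epsilon
\le3H^{-1/16}+6k\sqrt\epsilon\le C\beta .
$$

On the exceptional event, the left side is at most 1.

Let $\phi\in\{\phi_1,\phi_2\}$, $\xi_t=\phi(\langle\mathbf u,G_t\rangle)$ and $\xi=\xi_0$. Then $\mathbb E(\xi_t-\xi)^2\le2t^2$ and $\mathbb E\xi^8\le C$. By stationarity, $\mathbb E\{\xi\psi(Y)\}$ equals the average of $\mathbb E\{\xi_t\psi(Y_t)\}$ over $t\in[0,\epsilon]$. Replacing $\xi_t$ by $\xi$ changes this average by at most $\sqrt2\,\epsilon$. Using Hölder's inequality on the exceptional event, we conclude that every balanced $\psi$ satisfies

$$
|\mathbb E\psi(Y)|\le C\beta,\qquad|\mathbb E\{\xi\psi(Y)\}|\le C\beta^{7/8}. \tag{A.5}
$$

*Step 3: the lost signal.* Let $m=\mathbb E\{\xi\mid S(Y)\}$ and $g=\mathbb E(\xi\mid Y)-m$, both regarded as functions of $Y$. On each inner slice, let $\psi$ equal $\operatorname{sign}g$ minus its Lebesgue average over that slice. Set $\psi=0$ elsewhere. Then $\psi/2$ is balanced. Since $\mathbb E\{g\mid S(Y)\}=0$ and $\mathbb Eg^2\le1$,

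$$
\mathbb E|g|\le\sqrt{2/H}+|\mathbb E(\xi\psi)|+|\mathbb E(m\psi)| .
$$

With $T=\beta^{-1/8}$, the function $m\mathbf 1\{|m|\le T\}\psi/(2T)$ is also balanced. By (A.5),

$$
|\mathbb E(m\psi)|\le CT\beta+2T^{-7}\,\mathbb E\xi^8\le C\beta^{7/8}.
$$

Thus $\mathbb E|g|\le C\beta^{7/8}$. As $\mathbb Eg^4\le C$, inequality (A.3) gives $\mathbb Eg^2\le C\beta^{7/12}=C\vartheta^{1/2}$. Finally, $\Lambda_j-\Lambda_j(S)$ is the sum of $\mathbb Eg^2$ over the two choices of $\phi$. $\square$

### A.2. Proofs of Proposition 1 and Theorem 2

**Lemma 2.** *Let $0<a<B$. For every $q\ge1$ and $0<\delta<1/2$, there is a polynomial satisfying (2.1) of degree at most $C(a,B)\sqrt q\log(1/\delta)$.*

*Proof.* Let $T_m$ be the Chebyshev polynomial of degree $m=\lceil\sqrt q\rceil$. For $x\ge0$,

$$
1+m^2x\le T_m(1+x)\le\exp(m\sqrt{2x}).
$$

Hence $u\mapsto T_m(u/q)$ maps $[0,q]$ into $[-1,1]$, and it maps $[q+a,q+B]$ into $[1+a,e^{2\sqrt{2B}}]$. By the Weierstrass theorem, some polynomial $W$ depending only on $a$ and $B$ maps these two intervals into $[0,1/4]$ and $[3/4,1]$, respectively.

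Let $A(x)=\Pr\{\operatorname{Bin}(d,x)>d/2\}$ with $d=\lceil8\log(1/\delta)\rceil$. This is a polynomial of degree at most $d$. By Hoeffding's inequality, $s(u)=A(W(T_m(u/q)))$ satisfies (2.1). $\square$

In Section 2.2 we have $\log(1/\delta)=O_\eta(q)$, which gives the degree $O_\eta(q^{3/2})$ stated there.

**Lemma 3.** *For $k\ge k_0(\eta)$, in both versions, each $g_i$ has degree at most $k-1$. With probability at least $1-N^{-2}$ over $(V,\mathbf X)$,*

$$
\max_i|g_i(\mathbf X)-s(U_i(Z))|\le\delta. \tag{A.6}
$$

*Proof.* Only the multilinear version needs an argument. Consider the Hermite polynomial of degree $d$ in one coordinate of $Z$. By the addition formula, its multilinear projection is $d!\,M^{-d/2}$ times the $d$th elementary symmetric polynomial of the corresponding block. This retains a fraction $M(M-1)\cdots(M-d+1)/M^d\ge1-d^2/M$ of the squared norm.

A product of such polynomials over the blocks, of total degree at most $k$, therefore retains a fraction at least $1-k^2/M$. Products with different degree vectors remain orthogonal after projection. So projection does not increase the degree, and

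$$
\mathbb E\{g_i-s(U_i)\}^2\le(k^2/M)\,\mathbb E\,s(U_i)^2 .
$$

We can write

$$
U_i(Z)=\omega E_i,\qquad\omega=1-(1-\rho)^4,\qquad E_i=\frac{\|V_iZ\|^2}{2\|Z\|^2}. \tag{A.7}
$$

Given $Z$, the $E_i$ are independent standard exponential variables. Normal and exponential moment bounds give $\|U_i\|_{2k}\le Ck^5$. Since $|s|\le1$ on $[0,1]$, the extremal property of Chebyshev polynomials gives $|s(u)|\le(2+4|u|)^k$ for all real $u$. Hence $\mathbb E\,s(U_i)^2\le(Ck)^{10k}$.

Now $M=k^{11k}$ and $N^3/\delta^2=\exp(O_\eta(k^{2/3}))$. For large $k$ it follows that $\mathbb E\{g_i-s(U_i)\}^2\le\delta^2/N^3$. Markov's inequality and a union bound complete the proof. $\square$

**Proof of Proposition 1(a).** Representation (A.7) holds in both versions. Let $J=\{i:U_i(Z)>q\}$. Call $\mathbf X$ *clean* if (A.6) holds, every $U_i(Z)$ lies in $[0,q]\cup[q+a,q+B]$, and $1\le|J|\le K$.

With probability at least $1-2q^{-1/3}$ we have $|\rho-1|\le q^{-1/3}$, and then $1-q^{-4/3}\le\omega\le1$. Uniformly on this event, for fixed $t\ge0$,

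$$
N\Pr(U_i>q+t\mid Z)=Ne^{-(q+t)/\omega}\longrightarrow Le^{-t}\qquad(q\to\infty).
$$

Up to $o(1)$ terms, we obtain the following bounds:

- some $U_i$ lies in $(q,q+a)$ with probability at most $La$;
- some $U_i$ exceeds $q+B$ with probability at most $Le^{-B}$;
- $J$ is empty with probability at most $e^{-L}$;
- $|J|>K$ with probability at most $L/K$.

Each bound is at most $\alpha$. For large $q$, therefore, $\mathbf X$ is clean with probability at least $1-5\alpha$ over $(V,\mathbf X)$.

Write $\gamma_I=\sum_{i\in I}\gamma_i$. Let $\mathcal G$ be the set of $(V,\gamma)$ such that:

1. $\Pr(\mathbf X\text{ is not clean}\mid V)\le20\alpha$;
2. $\max_i|\gamma_i|\le N$;
3. the numbers $\gamma_I$ with $1\le|I|\le K$ are more than $bN=N^{-2K-1}$ apart.

By Markov's inequality, the first two properties fail with probabilities at most $1/4$ and $1/N$. The third involves at most $N^{2K}$ differences, each normal with variance at least 1, so it fails with probability at most $1/N$. Thus $\Pr(\mathcal G)\ge1/2$.

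Fix $(V,\gamma)\in\mathcal G$. With probability at least $1-20\alpha-2/N$, the vector $\mathbf X$ is clean and $|X_j|,|\varepsilon|\le\sqrt N$. On this event $|g_i-\mathbf 1\{i\in J\}|\le2\delta$ for all $i$, so

$$
\big|Y-\gamma_J-b|J|X_j\big|\le2\delta N(N+1)+\sigma\sqrt N\le2b/\sqrt N .
$$

In particular, $|Y-\gamma_J|<bN/2$ for large $N$. Define $T(Y)=(Y-\gamma_I)/(b|I|)$, where $\gamma_I$ is the number in property 3 nearest to $Y$. On the same event, $I=J$ and $|T(Y)-X_j|\le2/\sqrt N$.

Let a bar denote clipping to $[-t_0,t_0]$, where $t_0=\alpha^{-1/4}$. Then

$$
\begin{aligned}
1-R_j^2\le\mathbb E(X_j-\bar T)^2&\le2\,\mathbb E(X_j-\bar X_j)^2+2\,\mathbb E(\bar X_j-\bar T)^2\\
&\le\frac6{t_0^2}+\frac8N+8t_0^2\Big(20\alpha+\frac2N\Big)=166\sqrt\alpha+o(1).
\end{aligned}
$$

This is at most $200\sqrt\alpha=\eta$ for large $k$. $\square$

**Proof of Proposition 1(b).** Index the observations by $l$, and say that $l$ *activates* $i$ if $U_i(z_l)>q$. Let $\mathcal E$ be the event that no $i$ is activated by two observations and that every observation satisfies (A.6), $0<\rho<2$ and $|x_{lj}|\le N$.

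The Chernoff bound gives $\Pr(\rho\ge2)\le(2/e)^{q/2}\le e^{-q/7}$. By the spherical cap bound [Ball (1997), Lemma 2.2], the cosine of the angle between $z_l$ and $z_{l'}$ exceeds $1/3$ in absolute value with probability at most $2e^{-q/18}$.

Fix two vectors with $0<\rho<2$ whose cosine is at most $1/3$ in absolute value. Since $\omega\le1$, activation by $z$ forces the standard normal vector $V_iz/\|z\|$ into the symmetric set $\{v\in\mathbb R^2:\|v\|^2>2q\}$, which has probability $e^{-q}$. By (A.2), both vectors activate $i$ with probability at most $e^{-3q/2}$. Hence

$$
\Pr(\mathcal E^c)\le ne^{-q/7}+2nN^{-2}+n^2\big(2e^{-q/18}+Ne^{-3q/2}\big).
$$

Now condition on $V$ and on all the predictors, whose joint law is the same under both mixtures. Suppose that $\mathcal E$ holds, and let $A_{li}=g_i(\mathbf x_l)$. The response vector is $A\gamma+\sigma\varepsilon$ under the null model. Under (2.2) it is shifted by the vector $\mu$ with $\mu_l=bx_{lj}\sum_iA_{li}$.

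Set $u_i=bx_{lj}$ if $l$ activates $i$, and $u_i=0$ if no observation does. Put $v=\mu-Au$, so that

$$
v_l=\sum_iA_{li}(bx_{lj}-u_i).
$$

The terms in which $l$ activates $i$ vanish, and all other terms have $|A_{li}|\le2\delta$. Thus $|v_l|\le4b\delta N^2=4b\sigma/N$. Also $\|u\|\le bN^{3/2}$.

The shifted response equals $A(\gamma+u)+\sigma(\varepsilon+v/\sigma)$, and $(\gamma,\varepsilon)$ is a standard normal vector. The conditional total variation distance is therefore at most $\|u\|+\|v\|/\sigma\le\sqrt n/N$. Adding $\Pr(\mathcal E^c)$ gives at most $n^2e^{-q/20}$ for large $q$. $\square$

**Proof of Theorem 2.** Use model (2.2) with $p=j=r+1$. For fixed $(V,\gamma)$, let $F_Y$ be the distribution function of $Y$. For $t=1,2$, put

$$
A_t(u)=\mathbb E\big[\phi_t(X_j)\mathbf 1\{F_Y(Y)\le u\}\big],\qquad\kappa_t=\max_{0\le u\le1}|A_t(u)|\le1 .
$$

The Cauchy–Schwarz inequality gives $|A_t(u)-A_t(u')|\le|u-u'|^{1/2}$. So $|A_t|\ge\kappa_t/2$ on an interval of length $\kappa_t^2/4$, and

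$$
\frac{\kappa_t^4}{16}\le\int_0^1A_t(u)^2\,du=\mathbb E(W_t\mid V,\gamma),\qquad
W_t=\phi_t(x_{1j})\phi_t(x_{2j})\mathbf 1\{y_1\le y_3,\ y_2\le y_3\}.
$$

Under $P_0^3$ the statistic $W_t$ has mean zero, and under both mixtures its second moment is at most 1. By the Cauchy–Schwarz inequality and Proposition 1(b), its mean under $P_j^3$ is at most $2(9e^{-q/20})^{1/2}=6e^{-q/40}$.

The prior mean of $\kappa_1^4+\kappa_2^4$ is thus at most $192e^{-q/40}$. Since $\Pr(\mathcal G)\ge1/2$, some $(V,\gamma)\in\mathcal G$ has $\kappa_1,\kappa_2\le5e^{-q/160}$. For this model $R_j^2\ge1-\eta$, and every interval $I$ satisfies

$$
\big|\mathbb E[\phi_t(X_j)\mathbf 1\{Y\in I\}]\big|\le10e^{-q/160}.
$$

Let $H\le e^{q/320}$. Then $\mathbb E\{\phi_t(X_j)\mid S(Y)\}$ has $L^1$ norm at most $10e^{-q/320}$, and (A.3) gives $\Lambda_j(S)\le Ce^{-q/480}$. If the slices have equal probability, the bound $10e^{-q/320}$ holds in each slice. Every conditional variance is then $1+O(e^{-q/320})$, so $D_j^*(S)\le Ce^{-q/320}$. Substituting $q=\lfloor c_\eta k^{2/3}\rfloor$ completes the proof. $\square$

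### A.3. Proof of Theorem 3 in Section 3.2

Fix $j$. Let $\hat\mu_h$, $\hat m_h$ and $\hat v_h=\hat m_h-\hat\mu_h^2$ be the mean, second moment and variance of $X_j$ in sample slice $h$. Let $\hat\mu$ and $\hat m$ be its overall sample mean and second moment. Then

$$
\widehat D_j^*=\sum_h\frac{n_h}n\big(\hat\mu_h^2+\hat v_h-1-\log\hat v_h\big)+\big\{\log(\hat m-\hat\mu^2)+1-\hat m\big\}. \tag{A.8}
$$

*Predictors independent of $Y$.* The term in braces is nonpositive. Given the responses, the variables $n_h\hat\mu_h^2\sim\chi_1^2$ and $n_h\hat v_h\sim\chi^2_{n_h-1}$ are all independent. We have $\mathbb E\exp(\chi_1^2/4)=\sqrt2$. Writing $d=n_h\ge3$, direct integration gives

$$
\mathbb E\exp\Big\{\frac d4(\hat v_h-1-\log\hat v_h)\Big\}=\Big(\frac de\Big)^{d/4}\frac{\Gamma(d/4-1/2)}{\sqrt2\,\Gamma(d/2-1/2)} .
$$

By Stirling's formula this tends to $\sqrt2$, so it is bounded in $d$. Thus $\mathbb E\exp(n\widehat D_j^*/4)\le e^{CH}$. Markov's inequality and a union bound prove the second assertion.

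*Predictors with $\Lambda_j\ge\lambda$.* Let $S$ be the population scheme with $H$ slices of equal probability. If the constant in the hypothesis on $H$ is large enough, Theorem 1 gives $\Lambda_j(S)\ge\lambda/2$ for each of these predictors.

We first bound their number. The covariance matrix of the $2p$ variables $\phi_t(X_j)$ is block diagonal, with blocks $\Sigma$ and $(\Sigma_{jj'}^2)$. By the Schur product theorem, its largest eigenvalue is at most $\tau$. Hence, for each $h$,

$$
\sum_{j,t}\Big(\mathbb E\big[\phi_t(X_j)\sqrt H\,\mathbf 1\{Y\in S_h\}\big]\Big)^2\le\tau .
$$

Summing over $h$ gives $\sum_j\Lambda_j(S)\le\tau H$. There are thus at most $2\tau H/\lambda$ such predictors.

Fix one of them, let $\mu_h$ and $m_h$ be its first two moments given $Y\in S_h$, and put

$$
Q=\frac1H\sum_h\big\{\mu_h^2+(\sqrt{m_h}-1)^2\big\}.
$$

We have $H^{-1}\sum\mu_h^2\le\min(1,Q)\le\sqrt Q$. Since $H^{-1}\sum m_h^3\le\mathbb EX_j^6=15$, the Cauchy–Schwarz inequality also gives $H^{-1}\sum(m_h-1)^2\le C\sqrt Q$. Therefore $\Lambda_j(S)\le C\sqrt Q$, and $Q\ge32\nu$ if $\nu$ is a small absolute multiple of $\lambda^2$.

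Let $\widehat Q$ be the sample version of $Q$. The inequality $v-1-\log v\ge(\sqrt v-1)^2$ and the triangle inequality in the plane give

$$
\hat\mu_h^2+\hat v_h-1-\log\hat v_h\ge\max\big\{\hat\mu_h^2,(\sqrt{\hat m_h}-1)^2\big\}.
$$

As $n_h/n\ge1/(2H)$, the sum in (A.8) is at least $\widehat Q/4$. Suppose that all of $\hat\mu_h,\hat m_h,\hat\mu,\hat m$ lie within $\epsilon\le1$ of their population values. Then $\widehat Q^{1/2}\ge Q^{1/2}-\sqrt{2\epsilon}$. For a small $\epsilon=\epsilon(\lambda)$, it follows that $\widehat Q\ge Q/4$ and that the term in braces is at least $-\nu$. Hence $\widehat D_j^*\ge\nu$.

It remains to bound the probability of a larger deviation. The number of responses below each population cut point is binomial, with variance at most $n/4$. The index sets of the $h$th sample slice and the $h$th population slice therefore differ, in expectation, by at most $\sqrt n+2\le3\sqrt n$ observations.

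For $t=1,2$, the Cauchy–Schwarz inequality shows that the sums of $x_{ij}^t$ over these two sets differ by at most $3n^{3/4}$ in $L^1$. The sum over the population slice has mean $(n/H)\,\mathbb E(X_j^t\mid Y\in S_h)$ and variance at most $3n$. Using $|n_h-n/H|\le1$ and $|\mathbb E(X_j^t\mid Y\in S_h)|\le H$, we obtain

$$
\mathbb E|\hat\mu_h-\mu_h|+\mathbb E|\hat m_h-m_h|\le CHn^{-1/4}.
$$

The overall moments have $L^1$ errors of order $n^{-1/2}$. Markov's inequality, with a union bound over $H$ slices and at most $2\tau H/\lambda$ predictors, proves the first assertion. $\square$

### A.4. Proofs of Theorem 4 and Corollary 1 in Section 3.3

**Proof of Theorem 4.** In either version of the construction, the corresponding assumption on $p$ gives $r\le p/2$ for large $k$. The null mixture does not depend on $j$, so some $j>r$ has $P_0^n(j\in\widehat{\mathcal A})\le2d/p$. By Proposition 1(b),

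$$
P_j^n(j\in\widehat{\mathcal A})\le2d/p+n^2e^{-q/20}.
$$

Since $\Pr(\mathcal G)\ge1/2$, some $(V,\gamma)\in\mathcal G$ has inclusion probability at most twice this bound. For small $c$ and large $k$, we have $2n^2e^{-q/20}\le\exp(-ck^{2/3})$. $\square$

**Proof of Corollary 1.** When $\Sigma=I_p$, every predictor outside $\mathcal A$ is independent of $Y$. The upper bound follows from Theorem 3 with $H=\lceil\exp(Ck^{2/3})\rceil$ and $n$ a large multiple of $H^{12}+\log p$.

For the lower bound, take $\eta=1-\lambda$ in the sparse construction and fix $j>r$. A successful rule has $P_0^n(j\in\widehat{\mathcal A})\le0.1$ and $P_j^n(j\in\widehat{\mathcal A})\ge0.45$. Proposition 1(b) then forces $n^2\ge0.35\,e^{q/20}$.

The rule must also identify $j$ in each of the $p$ models $Y=\sqrt\lambda\,X_j+\sqrt{1-\lambda}\,\varepsilon$. The Kullback–Leibler divergence between any two of them is $\lambda/(1-\lambda)$ per observation. Fano's inequality gives

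$$
0.9\log p\le\frac{n\lambda}{1-\lambda}+\log2 .
$$

Combining the two bounds and decreasing $c$ completes the proof. $\square$

## References

Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry* 1–58. Cambridge Univ. Press.

Buhrman, H., Newman, I., Röhrig, H. and de Wolf, R. (2007). Robust polynomials and quantum algorithms. *Theory Comput. Syst.* **40** 379–395.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* **8** 233–248.

Chen, S. and Meka, R. (2020). Learning polynomials of few relevant dimensions. arXiv:2004.13748.

Damian, A., Lee, J. D. and Bruna, J. (2025). The generative leap: Sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

Hsing, T. and Carroll, R. J. (1992). An asymptotic theory for sliced inverse regression. *Ann. Statist.* **20** 1040–1061.

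Huang, D., Tian, S. and Lin, Q. (2023). On the structural dimension of sliced inverse regression. arXiv:2305.04340.

Jiang, B. and Liu, J. S. (2014). Variable selection for general index models via sliced inverse regression. *Ann. Statist.* **42** 1751–1786.

Kane, D. M. (2011). The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Comput. Complexity* **20** 389–412.

Kosov, E. (2025). Oscillatory integrals with polynomial phase and regularity of distributions. arXiv:2511.02679.

Li, K.-C. (1991). Sliced inverse regression for dimension reduction. *J. Amer. Statist. Assoc.* **86** 316–327.

Lin, Q., Zhao, Z. and Liu, J. S. (2018). On consistency and sparsity for sliced inverse regression in high dimensions. *Ann. Statist.* **46** 580–610.

Nazarov, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1807** 169–187. Springer.

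Nelson, E. (1973). The free Markoff field. *J. Funct. Anal.* **12** 211–227.

Nisan, N. and Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Comput. Complexity* **4** 301–313.

Zhu, L.-X. and Ng, K. W. (1995). Asymptotics of sliced inverse regression. *Statist. Sinica* **5** 727–736.
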